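# ON LOWER LIPSCHITZ CONTINUITY OF MINIMAL POINTS UNDER CONVEX PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bednarczuk proved that, under the domination property, a linear modulus of minimality makes minimal points lower Lipschitz continuous. We show that for compact convex sets in $\mathbb R^n$ this condition is also necessary, even if only convex perturbations are admitted. A lower Lipschitz constant $\ell\ge1$ forces the slope of the modulus to be at least $\exp(-C_n\ell^{(n-1)/2})$. For $n\ge3$, no smaller power of $\ell$ works for all ordering cones. For convex perturbations in normed spaces we give a new sufficient condition, which follows from the linearity of the modulus when the cone has a bounded base. In every infinite-dimensional Banach space it is strictly weaker for a suitable cone. For compact convex sets in any normed space, growth of the modulus of order $1+6\ell$ remains necessary, and this order is optimal up to a constant factor in infinite-dimensional Banach spaces.

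**Keywords:** minimal points, lower Lipschitz continuity, modulus of minimality, convex vector optimization.

**2020 Mathematics Subject Classification:** 90C29, 90C31, 90C48.

## 1 Introduction

Let $Y$ be a real normed space with closed unit ball $B$, ordered by a closed convex pointed cone $\mathcal K\ne\{0\}$. For $A\subset Y$ put
$$\operatorname{Min}A=\{y\in A:(y-\mathcal K)\cap A=\{y\}\}.$$
The inclusion $A\subset\operatorname{Min}A+\mathcal K$ is called the domination property (DP). Compact sets have it, see [11]. A mapping $\Gamma$ from a normed space $U$ to the nonempty subsets of $Y$ gives rise to the minimal point multifunction $M(u)=\operatorname{Min}\Gamma(u)$.

The main theorem of Bednarczuk [2, Theorem 3.2] states that $M$ is lower Lipschitz at $u_0$ if $\Gamma$ is Lipschitz at $u_0$, (DP) holds near $u_0$, and the modulus of minimality of $A=\Gamma(u_0)$ satisfies $m(\varepsilon)\ge c\varepsilon$. In this paper we determine how much of the last assumption is needed for convex sets. Let $c(A)$ be the best slope $c\le1$. Let $\ell(A)\ge 1$ be the best lower Lipschitz constant of the minimal points under small convex perturbations of $A$. The results are as follows.

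1. For every nonempty compact convex $A\subset\mathbb R^n$, $n\ge2$, and every $\mathcal K$,
$$\frac1{C_n}\Big(\log\frac1{c(A)}\Big)^{2/(n-1)}\le\ell(A)\le1+\frac2{c(A)}.\tag{1}$$
The upper estimate is that of [2]. The lower one is our main result, and it turns the theorem of [2] into an equivalence for such sets (Theorems 4.4 and 4.5). For $n\ge3$, both sides are attained up to constant factors by suitable sets and cones (Section 5).

2. When the sets $\Gamma(u)+\mathcal K$ are convex, $m$ can be replaced by a new modulus $\mu$, and completeness can replace (DP) (Theorem 3.2). If $\mathcal K$ has a bounded base, linearity of $m$ implies linearity of $\mu$. The converse fails for some such cone in every infinite-dimensional Banach space (Theorem 5.4).

3. For compact convex $A$ in any normed space, $\ell(A)<\infty$ implies $m(\varepsilon)\ge\mathrm{const}\cdot\varepsilon^{1+6\ell(A)}$ (Theorem 4.2). In general the exponent has to grow linearly with $\ell(A)$ (Theorem 5.4).

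The closest earlier work is [2] and its continuation [3, 4, 5], where Hölder properties of $M$ are derived from growth conditions on $m$ and related moduli. Qualitative stability in the convex case was studied in [14, 12, 13]. For Lipschitz estimates see [8] on linear problems and [15] on ideal solutions. We know of no earlier converse of the form (1).

We write $\operatorname{dist}$ for the infimum of distances, $\operatorname{exc}(A,A')=\sup_{a\in A}\operatorname{dist}(a,A')$ for the excess, and $H$ for the Hausdorff distance. The mapping $\Gamma$ is *Lipschitz at $u_0$* with constant $L$ if $H(\Gamma(u_0),\Gamma(u))\le L\|u-u_0\|$ near $u_0$. It is *lower Lipschitz at $u_0$* if this holds with $\operatorname{exc}$ in place of $H$. The space $\mathbb R^n$ is Euclidean, and $C_n$ denotes positive constants depending only on $n$.

## 2 Moduli of minimality

Let $A\subset Y$ be nonempty. We use the convention $\inf\emptyset=+\infty$.

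**Definition 2.1** (Modulus of minimality, cf. [2]). For $\varepsilon>0$ put
$$m(\varepsilon)=\inf\{\operatorname{dist}(a-y,-\mathcal K):\ y\in\operatorname{Min}A,\ a\in A,\ \|a-y\|\ge\varepsilon\}.$$
We denote by $c(A)$ the largest $c\in[0,1]$ such that $m(\varepsilon)\ge c\varepsilon$ for all $\varepsilon>0$, that is,
$$\operatorname{dist}(a-y,-\mathcal K)\ge c\|a-y\|\qquad(a\in A,\ y\in\operatorname{Min}A).\tag{2}$$

In [2] the infimum runs over strictly minimal points $y$, which are assumed to be dense in $\operatorname{Min}A$. Since (2) passes to limits in $y$, assumption (i) of [2, Theorem 3.2] means exactly that $c(A)>0$. For compact $A$ all minimal points are strictly minimal. Inequality (2) is a uniform version of the super efficiency of Borwein and Zhuang [6].

A functional $p\in Y^*$ is *uniformly positive* if $p(k)\ge\gamma\|k\|$ on $\mathcal K$ for some $\gamma>0$. Such functionals exist exactly when $\mathcal K$ has a bounded base, which is always the case in $\mathbb R^n$.

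**Definition 2.2** (Convex modulus of minimality). A nonempty bounded convex set $G$ is a *screen* for $A$ if every $p\in Y^*$ with $\sup_Gp<\inf_{A+\mathcal K}p$ is uniformly positive. Put
$$\mu(\varepsilon)=\inf_{y\in\operatorname{Min}A}\ \sup\{\operatorname{dist}(G,A+\mathcal K):\ G\subset y+\varepsilon B\text{ is a screen for }A\}.$$

The set $\{y\}$ is a screen, so the supremum lies in $[0,\varepsilon]$.

**Proposition 2.3.** *If $\varphi\in Y^*$ and $\|k\|\le\varphi(k)\le b\|k\|$ on $\mathcal K$, then $\mu(\varepsilon)\ge c(A)\varepsilon/(2b)$.*

**Proof.** We may assume $c=c(A)>0$. For $y\in\operatorname{Min}A$ put $\Theta=\{k\in\mathcal K:\varphi(k)=1\}$ and $G=y-\varepsilon\Theta\subset y+\varepsilon B$. If $\sup_Gp<p(y)$, then $\inf_\Theta p>0$. Hence $G$ is a screen.

A vector $w\in A+\mathcal K-G$ has the form $a-y+k$ with $a\in A$, $k\in\mathcal K$ and $\varphi(k)\ge\varepsilon$. By (2), $\|a-y\|\le\|w\|/c$. Therefore $\varepsilon/b\le\|k\|\le2\|w\|/c$. ∎

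**Definition 2.4** (Stability constant). For compact convex $A$, let $\ell(A)$ be the infimum of the numbers $\ell\ge1$ such that
$$\operatorname{exc}(\operatorname{Min}A,\operatorname{Min}A')\le\ell\,H(A,A')$$
for all nonempty compact convex $A'$ with $H(A,A')$ sufficiently small.

## 3 Lower Lipschitz continuity

We first recall the result of [2], with a short proof of the version we need.

**Theorem 3.1** (Bednarczuk). *Let $c=c(\Gamma(u_0))>0$, let $\Gamma(u)$ have (DP) near $u_0$, and let $\Gamma$ be Lipschitz at $u_0$ with constant $L$. Then $M$ is lower Lipschitz at $u_0$ with constant $(1+2/c)L$.*

**Proof.** Let $u$ be near $u_0$, $t>L\|u-u_0\|$ and $y\in M(u_0)$. Choose successively $y'\in\Gamma(u)\cap(y+tB)$, $z\in M(u)\cap(y'-\mathcal K)$ and $a\in\Gamma(u_0)\cap(z+tB)$. Then $\operatorname{dist}(a-y,-\mathcal K)\le2t$, and (2) gives $\|z-y\|\le t+2t/c$. ∎

Under convexity, the modulus $\mu$ can take the place of $m$.

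**Theorem 3.2.** *Let $Y$ be a normed space. Assume that*

(i) *the convex modulus of $\Gamma(u_0)$ satisfies $\mu(\varepsilon)\ge c\varepsilon$ for $0<\varepsilon\le\varepsilon_0$, where $c,\varepsilon_0>0$,*

(ii) *for $u$ near $u_0$, the set $\Gamma(u)+\mathcal K$ is convex, and $\Gamma(u)$ is complete or has (DP),*

(iii) *$\Gamma$ is Lipschitz at $u_0$ with constant $L$.*

*Then $M$ is lower Lipschitz at $u_0$ with constant $(1+4/c)L$. Moreover, $\ell(A)\le1+4/c$ for every compact convex $A$ whose convex modulus satisfies* (i).

**Proof.** Let $A$ satisfy (i), let $A'$ have the properties in (ii), and let $H(A,A')\le t<c\varepsilon_0/2$. Both assertions follow once we show that $\operatorname{dist}(y,\operatorname{Min}A')\le(1+4/c)t$ for $y\in\operatorname{Min}A$.

Take $\varepsilon\in(2t/c,\varepsilon_0]$. There is a screen $G\subset y+\varepsilon B$ for $A$ with $2t<\operatorname{dist}(G,A+\mathcal K)\le\varepsilon$. Hence
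$$t<\delta:=\operatorname{dist}(G,A'+\mathcal K)\le\varepsilon+t.$$
The separation theorem gives $p\in Y^*$ with $\|p\|=1$ and $\inf_{A'+\mathcal K}p\ge\sup_Gp+\delta$. Then
$$\inf_{A+\mathcal K}p\ge\sup_Gp+\delta-t>\sup_Gp.$$
Since $G$ is a screen, $p(k)\ge\gamma\|k\|$ on $\mathcal K$ for some $\gamma>0$.

Given $\sigma>0$, choose $w\in A'+\mathcal K$ with $\operatorname{dist}(w,G)<\delta+\sigma$. Then $p(w)\le\inf_{A'+\mathcal K}p+\sigma$. Thus every $x$ in the nonempty set $S=A'\cap(w-\mathcal K)$ satisfies
$$\gamma\|w-x\|\le p(w-x)\le\sigma.$$

The set $S$ meets $\operatorname{Min}A'$. Under (DP) this is immediate. If $A'$ is complete, so is $S$, and Ekeland's principle [10] gives $x\in S$ with $p(x)\le p(x')+\frac\gamma2\|x-x'\|$ for all $x'\in S$. Any $x'\in A'\cap(x-\mathcal K)$ lies in $S$ and satisfies $p(x-x')\ge\gamma\|x-x'\|$. So $x'=x$, and $x$ is minimal.

Consequently, $\operatorname{dist}(y,\operatorname{Min}A')\le2\varepsilon+t+\sigma+\sigma/\gamma$. Let $\sigma\downarrow0$ and then $\varepsilon\downarrow2t/c$. ∎

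## 4 Necessary conditions

Up to and including Theorem 4.4, $A$ is nonempty, compact and convex, $\ell=\ell(A)<\infty$, and $D=\operatorname{cl}\operatorname{Min}A$. Stability is used only through the following lemma.

**Lemma 4.1.** *Let $y\in D$, $k\in\mathcal K$, $\|k\|=1$ and $0<\rho\le1$. Suppose that $\operatorname{dist}(y+sk,D)\ge\rho s$ for all $s>0$. Then there is $p\in Y^*$ with*
$$p(k)=1,\qquad\|p\|\le\ell/\rho,\qquad p(a)\ge p(y)\quad(a\in A).$$

**Proof.** Let $w=\lambda(a_0-y)$, where $\lambda\ge0$ and $a_0\in A$, and let $\gamma>\|w+k\|$. For small $s>0$ put
$$A_s=A-[0,s]k,\qquad A'=A_s\cap(A+\gamma sB).$$
The set $A'$ is compact and convex, it contains $A$, and $H(A,A')\le\gamma s$.

Suppose that $z\in\operatorname{Min}A'$ and $\|z-y\|<\rho s$. Write $z=a-s'k$ with $a\in A$ and $0\le s'\le s$, so that $\|a-y\|\le2s$. For $s\lambda\le1$ the point $a+s'\lambda(a_0-a)$ belongs to $A$. Its distance from $z$ is
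$$\|s'(w+k)+s'\lambda(y-a)\|\le s\|w+k\|+2\lambda s^2<\gamma s,$$
provided $s$ is small, independently of $z$. Thus $z$ is interior to $A+\gamma sB$.

Since $A_s$ is convex, it follows that $z\in\operatorname{Min}A_s$. This forces $s'=s$ and $a\in\operatorname{Min}A$. But then $\operatorname{dist}(y+sk,D)\le\|y-z\|<\rho s$, a contradiction.

Hence $\operatorname{exc}(\operatorname{Min}A,\operatorname{Min}A')\ge\operatorname{dist}(y,\operatorname{Min}A')\ge\rho s$ for all small $s$, and so $\rho\le\ell\gamma$. We have shown that $\|w+k\|\ge\rho/\ell$ for all $w$ in the convex cone $T$ generated by $A-y$. By separation, some $p_0$ of norm one satisfies $p_0(w+k)\ge\rho/\ell$ for $w\in T$. Then $p_0\ge0$ on $T$ and $p_0(k)\ge\rho/\ell$. Take $p=p_0/p_0(k)$. ∎

Points to which the lemma applies are found by penalization. Fix a unit vector $k\in\mathcal K$ and $\xi\in Y^*$ with $\|\xi\|=\xi(k)=1$. Put $x(y)=y-\xi(y)k$, and let $|\cdot|\le\|\cdot\|$ be a norm on $\ker\xi$. For $\Lambda\ge1$ the function
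$$\psi_\Lambda(y)=\xi(y)-\Lambda|x(y)|$$
is $3\Lambda$-Lipschitz, and $\psi_\Lambda(y+sk)=\psi_\Lambda(y)+s$. If $y$ maximizes $\psi_\Lambda$ on $D$, then $\operatorname{dist}(y+sk,D)\ge s/(3\Lambda)$. So there is $p$ with
$$p(k)=1,\qquad\|p\|\le3\ell\Lambda,\qquad p(a)\ge p(y)\quad(a\in A).\tag{3}$$

**Theorem 4.2.** *Let $A$ be a compact convex subset of a normed space, with diameter $R>0$ and $\ell=\ell(A)<\infty$. Then*
$$m(\varepsilon)\ge\frac\varepsilon{16}\Big(\frac\varepsilon{2R}\Big)^{6\ell}\qquad(\varepsilon>0).$$

**Proof.** Let $a\in A$, $y\in\operatorname{Min}A$ and $\varepsilon=\|a-y\|>0$. After a translation, $a=0$. Take a unit vector $k\in\mathcal K$ and $\sigma\ge0$, and put $\delta=\|y-\sigma k\|$. The asserted bound increases with $\varepsilon$, so it suffices to prove it for $\delta$.

Use $|\cdot|=\|\cdot\|$ and put $F(\Lambda)=\max_D\psi_\Lambda$. If $z$ maximizes $\psi_{2\Lambda}$ on $D$, then (3), applied at $0\in A$, gives
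$$F(2\Lambda)\le\xi(z)\le-p(x(z))\le6\ell\Lambda\|x(z)\|.$$
Hence
$$F(\Lambda)\ge F(2\Lambda)+\Lambda\|x(z)\|\ge\Big(1+\frac1{6\ell}\Big)F(2\Lambda).$$
Since $F(1)\le R$ and $1+\tau\ge2^\tau$ on $[0,1]$, we obtain $F(2^j)\le2^{-j/(6\ell)}R$ for $j\ge0$.

On the other hand, $F(\Lambda)\ge\psi_\Lambda(y)\ge\sigma-3\Lambda\delta\ge\varepsilon-4\Lambda\delta$. Put $X=(2R/\varepsilon)^{6\ell}\ge1$ and choose $j$ with $X\le2^j\le2X$. Then $\varepsilon-8X\delta\le\varepsilon/2$, that is, $\delta\ge\varepsilon/(16X)$. ∎

In finite dimensions we combine (3) with a packing estimate. Counting caps on a parallel body goes back to Dudley [9] and to Bronshtein and Ivanov [7].

**Lemma 4.3.** *Let $v_1,\dots,v_N$ lie on the boundary of $[-1,1]^d$, $d\ge1$. Suppose that $0<\varepsilon_i\le1$ and $\operatorname{dist}(v_i,\operatorname{conv}\{v_j:j<i\})\ge\varepsilon_i$ for all $i$. Then $\sum_i\varepsilon_i^{d/2}\le C_d$.*

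**Proof.** For $d=1$ we have $N\le2$. For $d\ge2$ it suffices to treat the points on one facet, which we identify with $[-1,1]^{d-1}$. Choose unit vectors $e_i\in\mathbb R^{d-1}$ such that $\langle e_i,v_i-v_j\rangle\ge\varepsilon_i$ for all earlier points $v_j$ on this facet. The cap
$$Z_i=\{x\in\mathbb R^{d-1}:\|x-v_i\|\le1,\ \langle e_i,x-v_i\rangle>1-\varepsilon_i\}$$
misses the unit balls about those $v_j$. Thus the caps are disjoint subsets of $[-2,2]^{d-1}$. The closure of $Z_i$ contains a cone of height $\varepsilon_i$ over a $(d-2)$-dimensional ball of radius $\sqrt{\varepsilon_i}$. Its volume is therefore at least $\varepsilon_i^{d/2}/C_d$. ∎

**Theorem 4.4.** *Let $A\subset\mathbb R^n$, $n\ge2$, be nonempty, compact and convex, with $\ell=\ell(A)<\infty$. Then*
$$c(A)\ge\exp\big(-C_n\ell^{(n-1)/2}\big),$$
*where $C_n$ depends neither on $A$ nor on $\mathcal K$.*

**Proof.** Translate a given minimal point of $A$ to $0$, and fix a unit vector $k\in\mathcal K$. Take $\xi=\langle k,\cdot\rangle$. Identify $k^\perp$ isometrically with $\mathbb R^d$, $d=n-1$, and let $|\cdot|$ be the maximum norm.

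I. We construct a sequence of maximizers. Put $\Lambda_1=1$. Given $\Lambda_i$, let $y_i=x_i+\xi_ik$, with $x_i\in k^\perp$, maximize $\psi_{\Lambda_i}$ on $D$. Let $p_i$ be given by (3), and let $g_i$ be the restriction of $-p_i$ to $k^\perp$. If $y_i=0$, we stop.

Otherwise, since $0\in D$,
$$\Lambda_i|x_i|\le\xi_i\le g_i(x_i).$$
In particular $x_i\ne0$ and $\xi_i>0$. Define
$$v_i=\frac{x_i}{|x_i|},\qquad\Lambda_{i+1}=\frac{2\xi_i}{|x_i|},\qquad\rho_i=\frac{\Lambda_{i+1}}{\Lambda_i},\qquad\alpha_i=\frac{g_i(x_i)}{\xi_i}.$$
Then $\alpha_i\ge1$ and $2\le\rho_i\le6\ell\sqrt d$.

II. We separate $v_i$ from its predecessors. For $j<i$, the maximality of $y_i$ and $y_j$ gives
$$\Lambda_j(|x_j|-|x_i|)\le\xi_j-\xi_i\le\Lambda_i(|x_j|-|x_i|).$$
As $\Lambda_j<\Lambda_i$, this yields $|x_j|\ge|x_i|$ and $\xi_j\ge\xi_i$. From $p_i(y_j)\ge p_i(y_i)$ we now get
$$g_i(x_j)\le\xi_j+(\alpha_i-1)\xi_i\le\alpha_i\xi_j.$$
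Thus $f_i=2g_i/\alpha_i$ satisfies
$$\|f_i\|\le6\ell\Lambda_i,\qquad f_i(v_i)=\Lambda_{i+1},\qquad f_i(v_j)\le\Lambda_{j+1}\le\tfrac12\Lambda_{i+1}\quad(j<i).$$
It follows that $\operatorname{dist}(v_i,\operatorname{conv}\{v_j:j<i\})\ge\rho_i/(12\ell)$.

III. Lemma 4.3, with $\varepsilon_i=\rho_i/(12n\ell)\le1$, gives
$$\sum_i\log\rho_i\le\sum_i\rho_i^{d/2}\le C_n\ell^{d/2}.$$
Since $\rho_i\ge2$, the construction stops at some index $i$, and there $\log\Lambda_i\le C_n\ell^{d/2}$. The last functional $p$ satisfies $p(k)=1$ and $p\ge0$ on $A$. After enlarging $C_n$, we also have $\|p\|\le3\ell\Lambda_i\le1/c$, where $c=\exp(-C_n\ell^{d/2})$.

Let $a\in A\setminus\{0\}$, $v=a/\|a\|$ and $\sigma\ge0$. Since $v$ and $k$ are Euclidean unit vectors,
$$\|v+\sigma k\|=\|\sigma v+k\|\ge\frac{p(\sigma v+k)}{\|p\|}\ge c.$$
The vector $k$ and the minimal point were arbitrary, so (2) holds. ∎

Together with the proof of Theorem 3.1, this establishes (1). It also gives the following characterization.

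**Theorem 4.5.** *Let $A\subset\mathbb R^n$, $n\ge2$, be nonempty, compact and convex. The following conditions are equivalent:*

(i) *$m(\varepsilon)\ge c\varepsilon$ for some $c>0$ and all $\varepsilon>0$;*

(ii) *$\mu(\varepsilon)\ge c\varepsilon$ for some $c>0$ and all small $\varepsilon>0$;*

(iii) *$M$ is lower Lipschitz at $u_0$ whenever $\Gamma(u_0)=A$, $\Gamma$ is Lipschitz at $u_0$, and (DP) holds near $u_0$;*

(iv) *$M$ is lower Lipschitz at $0$ for every $H$-Lipschitz mapping $\Gamma$ on $\mathbb R$ with compact convex values and $\Gamma(0)=A$.*

**Proof.** Proposition 2.3 and Theorem 3.2 give (i)⇒(ii)⇒(iv). Theorem 3.1 gives (i)⇒(iii), and (iii)⇒(iv) because compact sets have (DP). By Theorem 4.4, it remains to show that (iv) implies $\ell(A)<\infty$.

If $\ell(A)=\infty$, there are compact convex sets $A_j$ such that $t_j=H(A,A_j)>0$, $t_{j+1}\le t_j/2$ and $\operatorname{exc}(\operatorname{Min}A,\operatorname{Min}A_j)>jt_j$. Put $\Gamma(u)=A$ for $u\le0$, $\Gamma(u)=A_1$ for $u\ge t_1$, and
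$$\Gamma((1-\tau)t_j+\tau t_{j+1})=(1-\tau)A_j+\tau A_{j+1}\qquad(0\le\tau\le1).$$
Since $H(A_j,A_{j+1})\le t_j+t_{j+1}\le3(t_j-t_{j+1})$, this mapping is $3$-Lipschitz. It violates (iv). ∎

## 5 Sharpness of the estimates

The upper estimate in (1) has the right order. Let $k,w$ be unit vectors making an angle $\alpha\in(0,\pi/2)$, and take $\mathcal K=\mathbb R_+k$ and $A=[0,w]$. Then $c(A)=\sin\alpha$. Lemma 4.1 with $y=w$ and $\rho=1$ gives $1\le p(k-w\cos\alpha)\le\ell(A)\sin\alpha$. Thus $\ell(A)\ge1/c(A)$.

The remaining examples come from one construction, in which the minimal points form a fan of increasingly steep triangles.

**Lemma 5.1.** *Let $Y$ be a Banach space and $k\in Y$ a unit vector. Let $I=\{0,\dots,N\}$ with $N\ge2$, or $I=\{0,1,\dots\}$. For $j\in I$ let $v_j\in B$ and $b_j=v_j+3^jk$. Suppose that $0<\eta\le1$ and that, whenever $i,i+1\in I$, there is $p_i\in Y^*$ with $\|p_i\|\le1$ and*
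$$p_i(k)\ge\eta3^{-i},\quad p_i(b_i)=p_i(b_{i+1})=0,\quad p_i(b_j)\ge\eta(1+3^{j-i})\ \ (j\ne i,i+1).\tag{4}$$
*Then there is a closed convex cone $\mathcal K$, with nonempty interior and a bounded base, which has the following property. For $\theta\in[\frac12,1)$ and $y_j=(\theta/3)^jb_j$, the set*
$$A=\Big\{\sum_{j\in I}a_jy_j:\ a_j\ge0,\ \sum_{j\in I}a_j\le1\Big\}$$
*is compact and convex, and*
$$\mu(\varepsilon)\ge\frac{\eta(1-\theta)}{280}\,\varepsilon\quad(\varepsilon>0),\qquad m(\theta^j/2)\le(\theta/3)^j\quad(j\in I,\ j\ge1).\tag{5}$$

**Proof.** Compactness follows from $\|y_j\|\le2\theta^j$. Normalization preserves (4), so we assume $\|p_i\|=1$.

I. *The cone and the minimal points.* Put $\kappa=\eta/8$ and
$$P_i=\{p\in Y^*:\|p-p_i\|<\kappa,\ (p-p_i)(k)>-\kappa3^{-i}\}.$$
Let $P=\bigcup_iP_i$ and $\mathcal K=\{y:p(y)\ge0\text{ for all }p\in P\}$. Then $k\in\mathcal K$. Since $P$ is open, its elements are uniformly positive. In particular, $\mathcal K$ is pointed and has a bounded base.

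For $p\in P_i$ we have $(p-p_i)(b_j)>-\kappa(1+3^{j-i})$. Hence $p(b_j)\ge-4\kappa$ for $j=i,i+1$, and $p(b_j)\ge7\kappa$ otherwise. If $|j-l|\ge2$, then $p(b_j+b_l)\ge3\kappa$ for all $p\in P$. As $P$ is bounded, $b_j+b_l$ is a nonzero interior point of $\mathcal K$.

A point of $A$ with $a_j,a_l>0$ and $|j-l|\ge2$ is therefore not minimal, because a small multiple of $b_j+b_l$ can be subtracted from it within $A$. Every other point lies in a triangle $\Delta_i=\operatorname{conv}\{0,y_i,y_{i+1}\}$. The points of $\Delta_i$ minimize the uniformly positive functional $p_i$ on $A$. Thus
$$\operatorname{Min}A=\bigcup_i\Delta_i.$$
For $j\ge1$ we have $\|y_j\|\ge\theta^j/2$ and $\|y_j-\theta^jk\|\le(\theta/3)^j$. Taking $a=0$ and $y=y_j$ in Definition 2.1 gives the second estimate in (5).

II. *Reduction to good points.* Fix $r>0$. To a representation $y=\beta y_i+\alpha y_{i+1}$, with $\alpha,\beta\ge0$ and $\alpha+\beta\le1$, assign the number $\omega=(1-\beta)(\theta/3)^i$. Call the representation *good* if $i=0$ or $\omega\ge r$.

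If it is not good, pass to
$$y'=0\cdot y_{i-1}+(\beta+\alpha\theta)y_i\in\Delta_{i-1}.$$
Then $\|y-y'\|=\alpha\|y_{i+1}-\theta y_i\|\le2\omega$, and the new value of $\omega$ is at least three times the old one. After finitely many steps we reach a good representation. The total displacement is at most $2r(1+\frac13+\frac19+\cdots)=3r$.

III. *Screens at good points.* Let $y\in\Delta_i$ have a good representation. Choose $e$ with $p_i(e)=1$ and $\|e\|\le2$, and put
$$\delta=\frac{\kappa(1-\theta)r}7,\qquad G=y-\delta e+(rB\cap\ker p_i)\subset y+2rB.$$
We have $p_i=-\delta$ on $G$ and $p_i\ge0$ on $A+\mathcal K$. Hence $\operatorname{dist}(G,A+\mathcal K)\ge\delta$.

To see that $G$ is a screen, suppose that $\sup_Gp<\inf_Ap$. This reads
$$p(y)-\delta p(e)+r\,\|p|_{\ker p_i}\|<\inf_Ap\le p(y).$$
So $p(e)>0$, and we may assume $p(e)=1$. Then $\|p|_{\ker p_i}\|<\delta/r$, and $p(a-y)>-\delta$ for $a\in A$. The functional $f=p-p_i$ satisfies $f(z)=p(z-p_i(z)e)$, whence $\|f\|<3\delta/r<\kappa$. For $i=0$ this already shows that $p\in P_i$.

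For $i\ge1$ we have $\omega\ge r$. Write $y_i-y=hk+x$, where
$$h=\theta^i(1-\beta-\alpha\theta)\ge(1-\theta)3^i\omega,\qquad\|x\|\le2\omega.$$
Since $p_i(y_i-y)=0$,
$$hf(k)=p(y_i-y)-f(x)>-\delta-\frac{6\omega\delta}r\ge-\frac{7\omega\delta}r=-\kappa(1-\theta)\omega.$$
Thus $f(k)>-\kappa3^{-i}$, and again $p\in P_i$. So $G$ is a screen.

Steps II and III give $\mu(5r)\ge\delta$, which is the first estimate in (5). ∎

**Theorem 5.2.** *For all integers $n\ge3$ and $s\ge2$ there are a polytope $A\subset\mathbb R^n$ and a closed convex pointed cone with nonempty interior such that*
$$\ell(A)\le C_ns^2,\qquad c(A)\le6\cdot3^{-s^{n-1}}.$$
*Hence the exponent $(n-1)/2$ in Theorem 4.4 cannot be lowered.*

**Proof.** We use the lifting to a paraboloid familiar from Delaunay triangulations. Enumerate the grid
$$\{0,\dots,s-1\}^{n-3}\times\{0,\dots,s^2-1\}$$
as $(z_j,h_j)$, $0\le j\le N=s^{n-1}-1$, so that consecutive points are at distance one and $h_j$ is nondecreasing. Such an enumeration is obtained by induction on the dimension, traversing successive layers in opposite directions. For $n=3$ the variable $z$ is absent. Let $k$ be the last coordinate vector of $\mathbb R^n$, and put
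$$v_j=\frac1n\Big(1,\ \frac{z_j}s,\ \frac{h_j-\|z_j\|^2}{s^2},\ 0\Big)\in B.$$

For $i<N$ let $\zeta_i=(z_i+3z_{i+1})/4$ and
$$Q_i(j)=\begin{cases}\frac{13}4-4\|z_j-\zeta_i\|^2+4(h_j-h_{i+1})&\text{if }h_{i+1}=h_i,\\[2pt]3-2\|z_j-\zeta_i\|^2+2(h_j-h_{i+1})&\text{if }h_{i+1}=h_i+1.\end{cases}$$
In the first case, $4\|z-\zeta_i\|^2$ equals $\frac14$ at $z_{i+1}$, equals $\frac94$ at $z_i$, and is at least $\frac{17}4$ at all other lattice points. In the second case, $\zeta_i=z_i=z_{i+1}$. In both cases it follows that
$$Q_i(i)=1,\qquad Q_i(i+1)=3,\qquad Q_i(j)\le-1\ \ (j<i),\qquad Q_i(i+l)\le4l-1\ \ (l\ge2).$$

Expanding the square shows that $Q_i(j)$ is an affine function of $(z_j,h_j-\|z_j\|^2)$. More precisely, $Q_i(j)=\langle q_i,v_j\rangle$ with $q_i\perp k$ and $\|q_i\|\le C_ns^2$. The functional $\tilde p_i=\langle3^{-i}k-q_i,\cdot\rangle$ satisfies
$$\tilde p_i(k)=3^{-i},\qquad\tilde p_i(b_j)=3^{j-i}-Q_i(j).$$
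For $l\ge2$ we have $3^l-4l+1\ge(1+3^l)/5$. So the $\tilde p_i$ satisfy (4) with $\eta=1/5$. After division by a common bound for their norms, Lemma 5.1 applies with $\eta=1/(C_ns^2)$.

Take $\theta=1/2$. By (5) and Theorem 3.2, $\ell(A)\le C_ns^2$. By (5) with $j=N$, $c(A)\le2\cdot3^{-N}$. ∎

**Remark 5.3.** The cone above depends on $s$. For $n=3$ it can be replaced by the fixed cone $\mathcal K_0$ generated by $k$, $w_1=(0,-1,0)$ and $w_2=(1,-1,0)$.

Indeed, here $\tilde p_i=(6i-3,-6s^2,3^{-i})$, so the normalized $p_i$ are at least $1/2$ at $w_1$ and $w_2$. Hence $\mathcal K_0\subset\mathcal K$, and the triangles $\Delta_i$ remain minimal. For $l\ge j+2$, the vector $b_j+b_l-b_{j+1}-b_{l-1}$ is a positive multiple of $k$. Since $b_j=6^jy_j$, subtracting a small multiple of it from a point with $a_j,a_l>0$ decreases the sum of the coefficients. The result stays in $A$, so there are no new minimal points. Steps II and III apply unchanged.

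A fixed linear isomorphism changes $\ell(A)$ and $c(A)$ by bounded factors. Thus the logarithm in (1) is attained for the Pareto cone $\mathbb R^3_+$.

**Theorem 5.4.** *Every infinite-dimensional Banach space contains a closed convex cone, with nonempty interior and a bounded base, for which the following holds. For each $\lambda\ge1$ there is a compact convex set $A$ with*
$$\mu(\varepsilon)\ge\frac\varepsilon{C\lambda},\qquad\ell(A)\le C\lambda,\qquad m(\varepsilon)\le(4\varepsilon)^{1+\lambda}\qquad(0<\varepsilon\le\tfrac14),$$
*where $C$ is an absolute constant. In particular, $A$ satisfies assumption* (i) *of Theorem 3.2, although $c(A)=0$.*

**Proof.** By Mazur's theorem (see [1]), the space contains a normalized basic sequence with basis constant at most $2$. Denote it by $k,e,e_0,e_1,\dots$. Its coefficient functionals extend to functionals $k^*,e^*,e_j^*$ of norm at most $4$. Put
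$$v_j=\frac{e+e_j}2,\qquad p_i=\frac1{60}\big(3^{-i}k^*+2e^*-4e_i^*-8e_{i+1}^*\big).$$
Then $\|p_i\|\le1$. The number $60p_i(b_j)$ equals $0$ for $j=i,i+1$, and $1+3^{j-i}$ otherwise. So (4) holds with $\eta=1/60$.

Apply Lemma 5.1 with $\theta=1-1/(2\lambda)$. The estimates for $\mu$ and $\ell(A)$ follow from (5) and Theorem 3.2.

Given $\varepsilon\le1/4$, take the largest $j\ge1$ with $\varepsilon\le\theta^j/2$. Then $\theta^j<4\varepsilon$. Bernoulli's inequality gives $\theta^\lambda\ge1/2>1/3$. Therefore
$$m(\varepsilon)\le m(\theta^j/2)\le(\theta/3)^j\le\theta^{j(1+\lambda)}\le(4\varepsilon)^{1+\lambda}.\qquad∎$$

## 6 Final remarks

Consider the problem of minimizing a $\mathcal K$-convex mapping $f$ over convex feasible sets $S(u)$. For $\Gamma(u)=f(S(u))$ the sets $\Gamma(u)+\mathcal K$ are convex. Under its remaining assumptions, Theorem 3.2 therefore gives lower Lipschitz continuity of the minimal values.

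Our new results all use convexity, and the necessary conditions also use compactness of $A$. Two questions remain open. The first is whether, for cones with a bounded base in infinite dimensions, $\ell(A)<\infty$ implies linear growth of $\mu$. The second is to find the optimal lower estimate in (1) for the fixed cone $\mathbb R^n_+$ when $n\ge4$.
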